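# How Much Coverage Does Regularization Supply? The Critical Exponent of $f$-Advantage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned $f$-advantage regression (GoFAR) clones an offline dataset with weights $w=d^*/d^O$, where $d^*$ maximizes a $\chi^2$-regularized return. Its guarantee assumes that $w$ is bounded. We determine how much of this assumption the regularizer already enforces on data logged by a behavior policy. Under deterministic dynamics, $w$ always has exponential tails. Under stochastic dynamics, its $p$-th moment is bounded over all instances exactly when $p<p^*(\gamma)$, an explicit function of the discount factor. As a result, the worst-case error of the regression step is $N^{-(1-1/p^*)/2}$, up to a factor $\sqrt{\ln N}$. At $\gamma=0.98$ this is about $N^{-0.29}$. Dividing the weights by an affine function of the dual value restores the rate $N^{-1/2}$ with no coverage assumption. With the KL divergence in place of $\chi^2$, no reweighting guarantees a polynomial rate.

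## 1 Introduction

An offline goal-conditioned agent must improve on its data while staying where the data can guide it. GoFAR, introduced by Ma, Yan, Jayaraman and Bastani [1], balances these demands through the problem
$$
d^*=\arg\max_{d}\ \mathbb E_{d}[R]-\mathrm D_f(d\,\|\,d^O), \tag{1}
$$
where $d$ ranges over occupancies and $d^O$ is the data distribution. It then fits a policy by maximum likelihood with weights $w=d^*/d^O$. The accompanying guarantee is of order $M/\sqrt N$ for $N$ samples, assuming $\sup w\le M$.

This assumption constrains the solution of a problem that was designed to keep $w$ close to one. We therefore ask: *how large can the weights actually be?* Take the $\chi^2$-divergence, as GoFAR does, and rewards in $[0,\bar R]$. In a one-step problem, $w\le1+\bar R$. In an MDP, comparing $d^*$ with $d^O$ in (1) controls only the second moment of $w$.

We show that the answer is governed by the function
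$$
\Gamma(p)=\min_{0\le x\le1}\Big(x^{p/2}+\sqrt{(1-x)(1-x^{p-1})}\Big)^2,\qquad p\ge2. \tag{2}
$$
It decreases continuously and strictly from $1$ to $0$ (Appendix A.1). Define the **critical exponent** $p^*=p^*(\gamma)$ by $\Gamma(p^*)=\gamma$. Then
$$
p^*-2\sim(2.485\ldots)\sqrt{1-\gamma}\qquad(\gamma\to1).
$$
At the discount factor $0.98$ used in [1], $p^*\approx2.42$. Our contributions are:

1. Bounds on the weights that do not depend on the size of the MDP: exponential tails under deterministic dynamics, and all moments below $p^*$ in general. Both are sharp.
2. The exact polynomial rate of $f$-advantage regression without a coverage assumption, and a normalization that improves it to $N^{-1/2}$.
3. A separation between the two divergences considered in [1]: KL bounds no moment of order above one.

## 2 Related Work

**Regularized Occupancy Optimization.** Problem (1) also underlies OptiDICE [2]. Zhan et al. [3] give finite-sample guarantees that either assume a bounded ratio for the regularized optimum or restrict the target to policies with a bounded ratio. Zhu and Zhang [4] analyze a modified GoFAR under the first of these assumptions. Both works account for estimating the dual value. We follow Theorem 4.1 of [1] in taking it to be exact, and study the coverage assumption itself.

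**Coverage from Regularization.** In one-step problems, $\chi^2$-type penalties are known to control density ratios [5], and strongly convex $f$ removes the need for concentrability [6]. The closest result for MDPs is due to Liu [7]. For a per-step KL penalty on the *policy* at temperature $\beta$, Liu bounds the moment of order $1+\beta(1-\gamma)/6$ of the path likelihood ratio. For $\beta\ge1/(1-\gamma)$, a chain construction shows that the excess over one is optimal up to a constant factor. That argument uses bounded soft values, whereas the dual values of (1) have no uniform bound. We treat penalties on the *occupancy*, find the exact exponent for $\chi^2$, and show that the analogue of Liu's bound fails for KL.

**Techniques.** Reading (1) as a congestion game follows [8]. Testing an equation against powers of its solution is Moser's method [9]. Our likelihood lemma is a weighted form of a standard argument [10], used for behavior cloning in [11]. Learning with unbounded weights is studied in [12]. It is well known that reweighting the inputs of a well-specified model preserves its target [13].

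## 3 Problem Formulation

**Offline Goal-Conditioned RL.** We consider a finite MDP with initial law $\mu_0$, discount $\gamma\in(0,1)$ and reward $R\in[0,\bar R]$. The commanded goal is a coordinate of the state that never changes. As in [4], $d^O$ is the normalized discounted occupancy of a behavior policy. This includes mixtures of policies. An *instance* is an MDP together with such a policy.

Unless indicated otherwise, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_p$ refer to $(s,a)\sim d^O$, and weights are defined on its support. Write $\mathcal Th(s,a)$ for the mean of $h$ at the next state. For $\omega\ge0$, the Bellman flow constraint says that $\omega d^O$ is an occupancy exactly when
$$
\mathbb E[\omega\,(h-\gamma\mathcal Th)]=(1-\gamma)\mathbb E_{\mu_0}[h]\quad\text{for all state functions }h. \tag{3}
$$
In particular, (3) holds for $\omega\equiv1$.

**The Weights.** Unless KL is specified, $f(x)=\frac12(x-1)^2$. By the KKT conditions, a feasible $w$ solves (1) exactly when
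$$
w=(1+R+\gamma\mathcal TV^*-V^*)_+ \tag{4}
$$
for some $V^*$. For KL, the condition is $w=\exp(R+\gamma\mathcal TV^*-V^*)$. The optimal $w$ is unique by strict concavity.

Multipliers of equality constraints have no prescribed sign, so we omit the restriction $V\ge0$ displayed in [1], as does the pseudocode there. Adding a large constant to $R$ makes $V^*$ nonnegative without changing $w$.

**The Regression Step.** Let $\pi^*$ be a policy with occupancy $d^*$, and let $\Pi$ be a finite class containing it. Given $N$ independent samples from $d^O$, GoFAR returns
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^Nw(s_i,a_i)\ln\pi(a_i\mid s_i), \tag{5}
$$
where terms of weight zero are omitted. We write $J(\pi)$ for the discounted return under a task reward in $[0,1]$. In our lower bounds on returns, the task reward and $R$ are both the indicator of the goal. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $\gamma$ and on the parameters $\theta,y$ of Section 5.

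## 4 The Critical Exponent of $f$-Advantage Regression

Section 4.1 describes the tails of the weights, and Sections 4.2–4.4 draw the consequences for learning. Proofs are in Appendix B.

### 4.1 Tails of the Weights

**Theorem 4.1.** *Let $p\ge2$. If the transitions are deterministic, set $\sigma=1$. Otherwise assume $p<p^*$ and set $\sigma=1-\gamma/\Gamma(p)$. Then*
$$
\|w\|_p\le K_p:=\frac{32\,p\,(1+\bar R)}{\sigma(1-\gamma)}.
$$

Under deterministic dynamics, Markov's inequality gives
$$
\mathbb P\Big(w>\frac{32e(1+\bar R)}{1-\gamma}\,t\Big)\le e^{-t}\qquad(t\ge2).
$$
So $M$ is at most logarithmic in the reciprocal of the smallest data probability.

The proof tests the flow constraints of $d^*$ and $d^O$ against powers of a shifted dual value. Random transitions contribute one covariance term, and $\Gamma(p)$ is the best constant with which it can be absorbed. The next result shows that the threshold is real.

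**Theorem 4.2.** *Fix $\gamma\in(0,1)$. For every $n\ge2$:*

*(a) There is an instance with $n+1$ states, at most two actions per state, and a binary goal reward, in which $\mathbb E[w^{p^*}]\gtrsim n$.*

*(b) There is a deterministic instance with $\bar R=1$ in which $\mathbb P(w\ge1+\alpha j)\ge(1-\gamma)(\gamma/2)^j$ for $1\le j<n$, where $\alpha=\gamma(1-\gamma)/(2-\gamma)$.*

Thus **$\mathbb E[w^p]$ is bounded over all instances if and only if $p<p^*(\gamma)$.** Stronger regularization does not move this threshold. The weights in (a) are positive, so by (4), multiplying $R$ by $t\in(0,1]$ merely replaces $w$ by $1+t(w-1)$.

### 4.2 Performance Guarantee without Coverage

**Theorem 4.3.** *(a) For $p$ and $K_p$ as in Theorem 4.1 and $\delta\in(0,1)$, with probability at least $1-\delta$, the policy (5) satisfies*
$$
J(\pi^*)-J(\hat\pi)\le\frac{2}{(1-\gamma)^2}\sqrt{\frac{K_p\,(2N/\delta)^{1/p}\ln(2|\Pi|/\delta)}{N}}.
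$$
*For fixed $\gamma,\bar R,\delta,|\Pi|$, this gives, uniformly over instances,*
$$
O\big(N^{-1/2}\sqrt{\ln N}\big)\ \text{ for deterministic dynamics},\qquad
O\big(N^{-(1-1/p^*)/2}\sqrt{\ln N}\big)\ \text{ in general}.
$$

*(b) For every $\gamma$ and all large $N$, there are an instance and a class $\Pi\ni\pi^*$ of two policies such that, with probability $\gtrsim1$,*
$$
J(\pi^*)-J(\hat\pi)\gtrsim N^{-(1-1/p^*)/2}.
$$

The discount factor therefore enters the exponent of the rate, which tends to $1/4$ as $\gamma\to1$. In (b), one heavily weighted sample at a rare state outweighs all the evidence collected at the initial state.

### 4.3 Value-Normalized Regression

The dual value, which GoFAR computes before fitting the policy, identifies the states where large weights can occur. Define
$$
W(s)=\frac{1+\bar R}{1-\gamma}-V^*(s). \tag{6}
$$

**Theorem 4.4.** *Wherever $w(s,a)>0$, we have $w(s,a)\le W(s)$. Replace each nonzero weight in (5) by $w(s_i,a_i)/W(s_i)$. Then in every instance, with probability at least $1-\delta$,*
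$$
J(\pi^*)-J(\hat\pi)\le\frac{2(1+\bar R)}{(1-\gamma)^{5/2}}\sqrt{\frac{\ln(|\Pi|/\delta)}{N}}.
$$

This is the bound stated in [1] with $M$ replaced by $(1+\bar R)/\sqrt{1-\gamma}$. The target policy is unchanged, and no additional function has to be learned.

### 4.4 The KL Divergence

**Proposition 4.5.** *Let $f(x)=x\ln x$ and $\bar R=1$, and fix $\gamma$. For every $p>1$, $\mathbb E[w^p]$ is unbounded over instances. Moreover, there is $q=q(\gamma)<\infty$ such that for all large $N$, some instance has a policy $\pi'$ with*
$$
J(\pi^*)-J(\pi')\gtrsim(\ln N)^{-q}
$$
*that, with probability at least $1/2$, agrees with $\pi^*$ at every sampled state.*

On this event, $\pi'$ maximizes the likelihood over $\{\pi^*,\pi'\}$ under any choice of sample weights.

## 5 A Worst-Case Goal-Reaching Task

All our stochastic lower bounds come from one task, which can be solved exactly.

**Task.** The states are rungs $1,\dots,n$ and an absorbing goal $g$. The agent starts at rung $1$, and $R=\mathbf 1_{\{g\}}$. At rung $j$ it can *wait*, which leaves it in place, or *try*. A try slips to rung $j+1$ with probability $\theta_j$ and otherwise reaches $g$. We set $\theta_j=\theta\in(0,1)$ for $0\le j<n$ and $\theta_n=0$.

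**Dataset.** Fix $y$ with $1<y<1/(1-\gamma+\gamma\theta)$, and let
$$
u_j=(1-\gamma\theta_jy)\,y^j,\qquad v_j=(1-\gamma)\,y^j.
$$
The upper restriction on $y$ is equivalent to $v_1<u_0$. Hence $0<v_j<u_{j-1}<u_j$ for $1\le j\le n$. Let $\psi(z)=1+z$ for $\chi^2$ and $\psi(z)=e^z$ for KL. For $\kappa>0$, put
$$
X_j=\psi(\kappa(u_j-u_0)),\qquad Z_j=\psi(\kappa(v_j-u_0)),\qquad L_j=\frac{X_j-X_{j-1}}{X_{j-1}-Z_j}>0.
$$
At rung $j$, the behavior policy waits and tries in the ratio $L_j:(1-\gamma)$. Write $d_j=d^O(j,\mathrm{try})$.

**Proposition 5.1.** *Suppose that $0<\kappa<1/u_0$ and*
$$
\psi(1-\kappa u_0)=\frac{\sum_j(1-\theta_j)d_jX_j}{\sum_j(1-\theta_j)d_j}. \tag{7}
$$
*Then the optimal weights are $w(j,\mathrm{try})=X_j$, $w(j,\mathrm{wait})=Z_j$ and $w(g)=\psi(1-\kappa u_0)$.*

**Results.** For $\chi^2$, every slip probability $\theta\in(0,1)$ produces a power-law tail as $n\to\infty$ (Appendix B.2). At $\gamma=0.98$, the worst case has $\theta\approx0.2$ and a behavior policy that tries about once in $200$ steps. Far along the ladder, each slip multiplies the weight by about $3.8$ and divides the data probability by about $25$.

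## 6 Conclusion

On data logged by a behavior policy, the $\chi^2$ penalty guarantees exactly the moments below $p^*(\gamma)$. This fixes the rate exponent of $f$-advantage regression, and normalizing by the dual value recovers $N^{-1/2}$. Our learning guarantees concern exact weights and the regularized optimum. They do not include the error of estimating $V^*$, or the bias from replacing $\mathcal TV$ by a single sampled successor [4]. A factor $\sqrt{\ln N}$ remains between the two parts of Theorem 4.3.

## A Additional Technical Background

### A.1 The Function $\Gamma$

The cosine subtraction formula gives $\Gamma(p)=\cos^2\Phi(p)$, where
$$
\Phi(p)=\max_{0\le x\le1}\big[\arcsin x^{1/2}-\arcsin x^{(p-1)/2}\big].
$$
The bracket is jointly continuous, vanishes at $x=0,1$, and has a positive $p$-derivative for $0<x<1$. So $\Phi$ increases continuously and strictly from $\Phi(2)=0$. Taking $x$ near $1$ and then $p$ large shows that its limit is $\pi/2$.

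For $p$ near $p^*$, the maximizers stay in a compact subset of $(0,1)$, where the $p$-derivative is bounded below. Hence
$$
\Gamma(p)-\gamma\gtrsim p^*-p\qquad(p\uparrow p^*). \tag{8}
$$
With $x=e^{-z}$ and $\varphi(z)=z/(2\sqrt{e^z-1})$, the bracket equals $\int_1^{p-1}\varphi(\tau z)\,d\tau/\tau$. Thus $\Phi(p)\sim(p-2)\max\varphi$ as $p\downarrow2$, where $\max\varphi=0.4023\ldots$. Since $\sin\Phi(p^*)=\sqrt{1-\gamma}$, the asymptotic formula in Section 1 follows.

### A.2 Weighted Maximum Likelihood

Let $H_\pi(s)^2=1-\sum_a\sqrt{\pi(a\mid s)\pi^*(a\mid s)}$. The performance difference lemma [14] states that
$$
J(\pi^*)-J(\pi)=\frac1{1-\gamma}\mathbb E_{s\sim d^*}\sum_a\big(\pi^*(a\mid s)-\pi(a\mid s)\big)Q^\pi(s,a).
$$
Since $0\le Q^\pi\le1/(1-\gamma)$ and total variation is at most $\sqrt2H_\pi$,
$$
J(\pi^*)-J(\pi)\le\frac{\sqrt2}{(1-\gamma)^2}\,\mathbb E_{d^*}[H_\pi]. \tag{9}
$$

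**Lemma A.1.** *Let $\tilde w(s,a)\in[0,1]$ vanish wherever $w$ does. With probability at least $1-\delta$, every $\pi\in\Pi$ whose $\tilde w$-weighted log-likelihood is at least that of $\pi^*$ satisfies*
$$
e_\pi:=\mathbb E\big[\tilde w\,(1-\sqrt{\pi/\pi^*})\big]\le\frac{\ln(|\Pi|/\delta)}N.
$$

*Proof.* We have $z^t\le1+t(z-1)$ for $z\ge0$ and $0<t\le1$. So the product of $(\pi/\pi^*)^{\tilde w/2}$ over the sample has mean at most $\exp(-Ne_\pi)$. If $\pi$ violates the bound, Markov's inequality shows that this product reaches $1$ with probability at most $\delta/|\Pi|$. Take a union bound. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

Put $c=\bar R-R\in[0,\bar R]$. In terms of (6), condition (4) reads $w=(W-\gamma\mathcal TW-c)_+$. Equivalently,
$$
W\le w+c+\gamma\mathcal TW,\quad\text{with equality wherever }w>0. \tag{10}
$$

**Lemma B.1.** *On the states visited by $d^*$, $W$ is positive. It can be modified on the other states so that (10) still holds and $0\le w\le W$ everywhere.*

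*Proof.* Pairs with $w>0$ start at states visited by $d^*$ and lead only to such states. There, (10) is the Bellman equation of $\pi^*$ for the positive cost $w+c$, so $W>0$. Replacing $W$ by $W_+$ therefore preserves the equalities. It preserves the inequalities because $w+c+\gamma\mathcal T(W_+)\ge\max\{W,0\}$. Finally, $w=(W-\gamma\mathcal TW-c)_+\le W$ once $W\ge0$. ∎

We use this nonnegative $W$ from now on. For $p\ge2$ and a finitely supported random variable $Y\ge0$, write
$$
m_k=E[Y^k],\qquad D=E[(Y-1)(Y^{p-1}-1)]\ge0,\qquad C=m_p-m_1m_{p-1}.
$$
Expanding gives
$$
(1-\gamma m_1)(1-\gamma m_{p-1})-(1-\gamma)(1-\gamma m_p)=\gamma(D-\gamma C). \tag{11}
$$

**Lemma B.2.** $\Gamma(p)\,C\le D$.

*Proof.* We have $D-C=(m_1-1)(m_{p-1}-1)$. If this is nonnegative, the claim follows from $\Gamma\le1$. Otherwise $p>2$, and Jensen's inequality forces $0<m_1<1<m_{p-1}$.

Define $y=(m_{p-1}/m_1)^{1/(p-2)}>1$ and $\theta=m_1/y\in(0,1)$. Then $m_1=\theta y$ and $m_{p-1}=\theta y^{p-1}$. Jensen's inequality under the law reweighted by $Y/m_1$ gives $m_p/m_1\ge y^{p-1}$, that is, $m_p\ge\theta y^p$.

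For fixed $m_1$ and $m_{p-1}$, the quantity $D-\Gamma C$ is nondecreasing in $m_p$. So it suffices to treat $Y=y$ with probability $\theta$ and $Y=0$ otherwise. With $\Lambda=\sqrt{(y-1)(y^{p-1}-1)}$, Cauchy–Schwarz gives
$$
\frac DC=y^{-p}\Big(\frac1\theta+\frac{\Lambda^2}{1-\theta}\Big)\ge y^{-p}(1+\Lambda)^2, \tag{12}
$$
with equality at $\theta=1/(1+\Lambda)$. The right side is the expression in (2) at $x=1/y$. ∎

**Lemma B.3.** *Suppose $D-\gamma C\ge\sigma D$ with $\sigma\in(0,1]$. Set*
$$
\epsilon=\frac{1-\gamma}{16p},\qquad\lambda=1-\gamma-\sigma\epsilon,\qquad b=1-\gamma\min\{1,m_1,m_{p-1}\}.
$$
*Then*
$$
(1-\gamma m_1)_+(1-\gamma m_{p-1})\ge\lambda(1-\gamma m_p)+\tfrac12\sigma\epsilon b.
$$

*Proof.* We first show that for $z\ge0$,
$$
F(z):=\gamma(z-1)(z^{p-1}-1)+\epsilon(1-\gamma z^p)\ge\tfrac\epsilon2\big(1-\gamma\min\{z,1\}^{p-1}\big). \tag{13}
$$
This is immediate for $z\le1$. For $z>1$, the inequality $z^p-1\le(z+1)(z^{p-1}-1)$ gives
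$$
F(z)\ge\epsilon(1-\gamma)+\gamma(z^{p-1}-1)\big((1-\epsilon)z-(1+\epsilon)\big).
$$
The last factor is at least $-2\epsilon$, and it is negative only if $z<\frac{1+\epsilon}{1-\epsilon}\le e^{3\epsilon}$. In that case $z^{p-1}-1\le e^{3(1-\gamma)/16}-1\le(1-\gamma)/4$. Hence $F(z)\ge\epsilon(1-\gamma)/2$, proving (13).

If $\gamma m_1\le1$, then (11) and (13) yield
$$
(1-\gamma m_1)(1-\gamma m_{p-1})-\lambda(1-\gamma m_p)\ge\sigma E[F(Y)]\ge\tfrac12\sigma\epsilon b.
$$
The last step uses $E[\min\{Y,1\}^{p-1}]\le\min\{1,m_1,m_{p-1}\}$.

If $\gamma m_1>1$, Jensen's inequality gives $b=1-\gamma$ and $\gamma m_p-1\ge\gamma^{1-p}-1\ge1-\gamma$. The left side of the claim is zero, and the right side is nonpositive because $\lambda\ge\sigma\epsilon/2$. ∎

*Proof of the theorem.* Put
$$
\Delta=(W-\gamma\mathcal TW)_+,\qquad G=W^{p-1}-\gamma\mathcal T(W^{p-1}).
$$
At a pair $(s,a)$ with $W(s)>0$, take $Y=W(s')/W(s)$, where $s'$ is the next state. The hypothesis of Lemma B.3 holds by Lemma B.2, or because $C=0$ under deterministic dynamics. Multiplying its conclusion by $W(s)^p$, and using the definition of $b=b(s,a)\in(0,1]$, we get
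$$
\Delta G\ge\lambda\big(W^p-\gamma\mathcal T(W^p)\big)+\tfrac12\sigma\epsilon\,bW^p,\qquad G\le bW^{p-1},\qquad w\le\Delta\le bW.
$$
Where $W(s)=0$, all three statements hold with $b=1$.

Now use (3) twice. With $\omega=1$ and $h=W^p$, it shows that $W^p-\gamma\mathcal T(W^p)$ has nonnegative mean. With $h=W^{p-1}$, subtracting the cases $\omega=w$ and $\omega=1$ gives $\mathbb E[(w-1)G]=0$. Since $0\le\Delta-w\le\bar R$,
$$
\tfrac12\sigma\epsilon\,\mathbb E[bW^p]\le\mathbb E[\Delta G]=\mathbb E[(\Delta-w+1)G]\le(1+\bar R)\,\mathbb E[bW^{p-1}].
$$
Hölder's inequality and $b\le1$ give $\mathbb E[bW^{p-1}]\le\mathbb E[bW^p]^{1-1/p}$. All expectations are finite because the MDP is finite. Therefore
$$
\|w\|_p\le\mathbb E[bW^p]^{1/p}\le\frac{2(1+\bar R)}{\sigma\epsilon}=K_p.\qquad∎
$$

### B.2 Proofs of Proposition 5.1 and Theorem 4.2

*Proof of Proposition 5.1.* All proposed weights are positive, since $\kappa u_0<1$. We have $d^O(j,\mathrm{wait})=L_jd_j/(1-\gamma)$, so the flow equations of $d^O$ are
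$$
(1+L_1)d_1=1-\gamma,\qquad(1+L_j)d_j=\gamma\theta d_{j-1}\quad(j\ge2), \tag{14}
$$
together with $(1-\gamma)d^O(g)=\gamma\sum_j(1-\theta_j)d_j$.

By construction, $X_0=1$ and $X_j+L_jZ_j=(1+L_j)X_{j-1}$. Hence the reweighted distribution satisfies the flow equation at each rung. At the goal, its flow equation is (7).

Take $V^*(g)=\kappa u_0/(1-\gamma)$ and $V^*(j)=V^*(g)-\kappa y^j$. The advantage $R+\gamma\mathcal TV^*-V^*$ equals $\kappa(u_j-u_0)$ for a try, $\kappa(v_j-u_0)$ for a wait, and $1-\kappa u_0$ at the goal. Thus the KKT conditions hold. ∎

*Proof of Theorem 4.2(a).* For $\chi^2$, the ratio $L_j=(u_j-u_{j-1})/(u_{j-1}-v_j)$ does not depend on $\kappa$. It equals a constant $L$ for $j<n$, and $L_n$ is another constant independent of $n$. By (14), $d_j\asymp\rho^j$ with $\rho=\gamma\theta/(1+L)$.

Equation (7) reduces to $\kappa=1/\bar u$, where $\bar u>u_0$ is the average of $u_1,\dots,u_n$ with weights $(1-\theta_j)d_j$. Since $\rho y<\gamma\theta y<1$, we have $\bar u\asymp1$. Proposition 5.1 now gives, for both actions and uniformly in $j\le n$,
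$$
d^O(j,a)\asymp\rho^j,\qquad w(j,a)\asymp y^j. \tag{15}
$$

It remains to arrange $\rho=y^{-p}$ for $p=p^*$. Let $x$ attain the minimum in (2). It lies in $(0,1)$ because $\gamma<1$. Put $y=1/x$ and $\theta=1/(1+\Lambda)$, with $\Lambda$ as in (12). Then $\gamma y^p=(1+\Lambda)^2$, so $\gamma\theta y^p=1+\Lambda$.

The two-point variable in (12) now has $D=\gamma C$. Identity (11) becomes
$$
(1-\gamma\theta y)\Big(1-\frac{1+\Lambda}y\Big)=-(1-\gamma)\Lambda,
\quad\text{that is,}\quad u_1-u_0=\Lambda(u_0-v_1).
$$
Since $p>2$, we have $1+\Lambda<y^{p-1}$. Hence $u_0=1-(1+\Lambda)y^{1-p}>0$ and $u_1=yu_0>u_0$. It follows that $v_1<u_0$, so $(\theta,y)$ is admissible, and that $L=\Lambda$. Therefore $\rho=y^{-p}$. By (15), each rung contributes $\asymp1$ to $\mathbb E[w^p]$. ∎

*Proof of Theorem 4.2(b).* Start at state $1$. From each $j<n$, the behavior policy chooses uniformly between advancing to $j+1$ and dropping to a sink $j'$. The sinks and state $n$ are absorbing. Let $R(j)=1$ for $j<n$, $R(j')=0$ and $R(n)=1-\gamma+\alpha\in(0,1)$. With $t_j=1+\alpha(j-2)>0$, set
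$$
W(j)=\frac{t_j+\gamma}{1-\gamma},\qquad W(j')=\frac{t_j+1}{1-\gamma}.
$$
Then $W-\gamma\mathcal TW-c$ equals $t_j+2\alpha$ for advancing, $t_j$ for dropping and at $j'$, and $t_n+\alpha$ at $n$.

These weights are feasible. The mean weight at state $1$ is $1$, and the mean weight at every other state equals the weight of the edge from its predecessor. They are therefore optimal by (10). Advancing from $j$ has weight $1+\alpha j$ and data probability $(1-\gamma)\gamma^{j-1}2^{-j}$. ∎

### B.3 Proof of Theorem 4.3

*(a)* Let $B=K_p(2N/\delta)^{1/p}$ and $\ell=\ln(2|\Pi|/\delta)$. By Theorem 4.1, all sampled weights are at most $B$ with probability at least $1-\delta/2$. Also,
$$
\mathbb E[w\mathbf 1_{w>B}]\le K_p^pB^{1-p}=\frac{B\delta}{2N}.
$$
When all sampled weights are at most $B$, $\hat\pi$ also maximizes the likelihood with weights $\tilde w=w\mathbf 1_{w\le B}/B$. Apply Lemma A.1 with $\delta/2$. With probability at least $1-\delta$,
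$$
\mathbb E_{d^*}[H_{\hat\pi}^2]=\mathbb E\big[w(1-\sqrt{\hat\pi/\pi^*})\big]\le\frac{B\ell}N+\frac{B\delta}{2N}\le\frac{2B\ell}N.
$$
Now (9) and Jensen's inequality give the bound. For deterministic dynamics, take $p=\ln N$. In general, take $p=p^*-1/\ln N$. Then $N^{1/p}=O(N^{1/p^*})$, and $K_p=O(\ln N)$ by (8).

*(b)* Use the instance of Theorem 4.2(a), with $p=p^*$ and $n$ the least integer such that $N\rho^n\le1$. By (15), both pairs at rung $n$ have probability $\asymp1/N$ and weight $\asymp N^{1/p}$. Also, $\pi^*$ gives each action probability $\gtrsim1$ at every rung.

Let $\Pi=\{\pi^*,\pi'\}$, where $\pi'$ differs from $\pi^*$ in two places. At rung $n$ it always waits. At rung $1$ its probability of trying is multiplied by $1-\xi$, with $\xi\le1/2$ chosen below. The constants $k_1,k_2,k_3>0$ depend only on $\gamma$.

Consider the event that exactly one sample lies at rung $n$ and that this sample is a wait. For large $N$, its probability is
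$$
N\,d^O(n,\mathrm{wait})\,(1-d^O(n))^{N-1}\ge k_1.
$$
On this event, rung $n$ favors $\pi'$ in (5) by at least $k_2N^{1/p}$. Rung $1$ favors $\pi^*$ by
$$
\Sigma=\sum_{i:\,s_i=1}w(1,a_i)\ln\frac{\pi^*(a_i\mid1)}{\pi'(a_i\mid1)}.
$$
Its mean is $Nd^*(1)\,\mathrm{KL}(\pi^*(\cdot\mid1)\,\|\,\pi'(\cdot\mid1))$, and each sample contributes $O(\xi)$. Thus its mean and variance are both at most $k_3N\xi^2$.

Choose $\xi$ so that $k_3N\xi^2=k_2N^{1/p}/2$. By Chebyshev's inequality, $\Sigma<k_2N^{1/p}$ with probability tending to one. So for large $N$, $\hat\pi=\pi'$ with probability at least $k_1/2$.

Finally, a policy that tries with probability $t$ at rung $1$ has return
$$
\frac{t}{1-\gamma+\gamma t}\,U,\qquad U=\frac{\gamma(1-\theta)}{1-\gamma}+\gamma\theta J_2,
$$
where $J_2$ is its return from rung $2$. Waiting forever at rung $n$ cannot increase $J_2$. The fraction has derivative at least $1-\gamma$ in $t$. Hence
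$$
J(\pi^*)-J(\pi')\ge\gamma(1-\theta)\,\pi^*(\mathrm{try}\mid1)\,\xi\gtrsim N^{-(1-1/p)/2}.\qquad∎
$$

### B.4 Proof of Theorem 4.4

The first claim follows from Lemma B.1, which changes $W$ only at states where all weights vanish.

Every feasible $\omega$ has mean one, so the objective (1) equals a constant minus $\frac12\|\omega+c\|_2^2$. Comparing with $\omega=1$ gives
$$
\|w\|_2\le\|w+c\|_2\le1+\bar R.
$$
Jensen's inequality and (3) give $\gamma\,\mathbb E[(\mathcal TW)^2]\le\mathbb E[W^2]$. Taking norms in (10), we obtain $\|W\|_2\le1+\bar R+\sqrt\gamma\,\|W\|_2$. Therefore
$$
\mathbb E_{d^*}[W]\le\|w\|_2\|W\|_2\le\frac{2(1+\bar R)^2}{1-\gamma}.
$$
Lemma A.1 with $\tilde w=w/W$ shows that, with probability at least $1-\delta$,
$$
\mathbb E_{d^*}[H_{\hat\pi}^2/W]\le\frac{\ln(|\Pi|/\delta)}N.
$$
By Cauchy–Schwarz, $\mathbb E_{d^*}[H_{\hat\pi}]^2\le\mathbb E_{d^*}[W]\;\mathbb E_{d^*}[H_{\hat\pi}^2/W]$. Substituting into (9) proves the theorem. ∎

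### B.5 Proof of Proposition 4.5

Use the task of Section 5 with $\psi=\exp$, $\theta=1/2$, $n\ge2$ and a fixed admissible $y$. The right side of (7) is continuous in $\kappa>0$ and lies between $X_1$ and $X_n$. As $\kappa\to0$, it tends to $1$ while the left side tends to $e$. At $\kappa=1/u_0$, it exceeds the left side, which equals $1$. So (7) has a root in $(0,1/u_0)$, and Proposition 5.1 applies.

Put $d_j^*=X_jd_j$ and $\eta_j=L_jZ_j/X_j$. The flow equations of $d^*$ are
$$
(1+\eta_1)d_1^*=1-\gamma,\qquad(1+\eta_j)d_j^*=\gamma\theta d_{j-1}^*\quad(j\ge2).
$$
In particular $d^*_{j+1}\le\theta d_j^*$, so the numerator in (7) is at most $d_1^*$ by telescoping. The denominator is at least $d_1/2$. Hence $e^{1-\kappa u_0}\le2X_1$, which gives $\kappa\ge(1-\ln2)/u_1$ for every $n$.

Next,
$$
\eta_j\le\frac{Z_j}{X_{j-1}-Z_j}=\frac1{\exp\big(\kappa(u_0-v_1)y^{j-1}\big)-1},
$$
and these bounds are summable uniformly in $n$. Thus, for a constant $k>0$,
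$$
d_n^*\asymp(\gamma/2)^n,\qquad X_n\ge X_{n-1}\ge\exp(ky^n).
$$
For every $p>1$, it follows that $\mathbb E[w^p]\ge d_n^*X_n^{p-1}\to\infty$.

By (14) and $d^*_{n-1}\le1$,
$$
d^O(n)\le\frac{(1+L_n)d_n}{1-\gamma}\le\frac{d_{n-1}}{1-\gamma}\le\frac{\exp(-ky^n)}{1-\gamma}.
$$
Choose the least $n\ge2$ for which the last expression is at most $1/(2N)$. Then $y^n\asymp\ln N$, and rung $n$ is absent from the sample with probability at least $1/2$.

Let $\pi'$ wait forever at rung $n$ and agree with $\pi^*$ elsewhere. It loses exactly the flow from rung $n$ to the goal, so
$$
J(\pi^*)-J(\pi')=\frac{\gamma\,d_n^*}{(1-\gamma)^2}\asymp(\ln N)^{-q},\qquad q=\frac{\ln(2/\gamma)}{\ln y}.\qquad∎
$$
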